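\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ra}{\mathbf{R}_1}
\newcommand{\Rb}{\mathbf{R}_2}
\newcommand{\Feas}{\mathscr{F}}
\newcommand{\Nb}{\mathscr{N}}
\newcommand{\Cand}{\mathscr{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sdp}{\mathrm{(SDP)}_r}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cay}{Cay}

\title{Solving arbitrary rank-constrained semidefinite programs\\
in time polynomial in the worst-case degree}
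\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a linear function over the positive semidefinite matrices of size $m$ and rank at most $r$ in an affine space of dimension $n$ and codimension $k$. Naldi gave an exact algorithm for generic data. We give a randomized exact algorithm for all data. It decides feasibility, computes the infimum, and returns a point in each connected component of the set of minimizers. Its bit complexity is polynomial in the input size and in $B=(1+r\sqrt n/\nu)^{\nu}$, where $\nu=\min\{n,k\}$. In particular it is at most $2^{O(r\sqrt n)}$ times a polynomial, which is subexponential in the number of variables when $r=o(\sqrt n)$. The bound is optimal up to the constant in the exponent: for all parameters with $\nu\ge64$, some instance has an optimal value of algebraic degree $B^{\Omega(1)}$.
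\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Let $A(x)=A_0+x_1A_1+\cdots+x_nA_n$ be a symmetric pencil of size $m$, let $c$ be a vector, and let $r\le m$. The rank-constrained semidefinite program with these data is
\[
\sdp\qquad \ell^*=\inf\{c^Tx \;:\; x\in\RR^n,\ A(x)\succeq0,\ \rank A(x)\le r\}.
\]
The entries of $c,A_0,\ldots,A_n$ are integers of at most $\tau$ bits.

We normalize the input so that $A_1,\ldots,A_n$ are linearly independent. Nothing is lost by doing so. In the dependent case the feasible set is the product of a linear space with the feasible set of a smaller instance. If $c$ is orthogonal to that space, we solve the smaller instance. If not, the problem is infeasible or unbounded, and the smaller instance with zero objective tells which. Put
\[
k=\binom{m+1}{2}-n,\qquad \nu=\min\{n,k\},\qquad
B=\Bigl(1+\frac{r\sqrt n}{\nu}\Bigr)^{\nu}.
\]
Thus $k$ is the number of equations defining the affine space $A(\RR^n)$. We assume $n,k,r\ge1$, since the other cases are solved by linear algebra.

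\subsection{Contribution}

We describe a real algebraic point by a rational parametrization $x_i=q_i(t)/q_0(t)$, $q(t)=0$, together with an interval isolating the relevant root of $q$. Our results are the following.
\begin{itemize}
\item \emph{An algorithm for every input} (Theorem \ref{thm:correct}). With probability at least $2/3$, it decides whether $\sdp$ is feasible, computes $\ell^*\in\RR\cup\{-\infty\}$, and returns a finite set of minimizers that meets every connected component of the set of minimizers. In particular, it decides whether the infimum is attained, and it lists all minimizers when there are finitely many.
\item \emph{Its complexity} (Theorem \ref{thm:complexity}). It uses $(m\tau B)^{O(1)}$ bit operations. The number of output points and their degrees are at most $B^{O(1)}$.
\item \emph{A matching lower bound} (Theorem \ref{thm:lower}). For every $(m,n,r)$ with $\nu\ge64$, there is an instance in which $\ell^*$ is attained and has degree at least $B^{\Omega(1)}$ over $\QQ$. For $\nu<64$ the algorithm runs in polynomial time.
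\end{itemize}
All implied constants are absolute. So the worst-case cost of writing down an exact solution of $\sdp$, with dense polynomials, is $B^{\Theta(1)}$ up to a polynomial in the input size.

\subsection{Motivations}

Pencils that come from applications are rarely generic. Matrix completion, binary quadratic optimization and the search for short sums of squares all prescribe very special matrices $A_1,\ldots,A_n$. Moreover, when $n<\binom{m-r+1}{2}$, a generic pencil contains no matrix of rank at most $r$. In this whole range, which includes the recovery of a low-rank matrix from a small affine space, a generic instance is simply infeasible.

It is also natural to ask how much harder the degenerate and non-convex instances are. Our lower bound is obtained by padding generic convex programs. Hence degeneracy and the rank constraint raise the worst-case degree only polynomially beyond that of such padded programs.

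\subsection{Previous work}

The closest work is that of Naldi \cite{Naldi}. For $(A,c)$ generic, his algorithm returns a finite set containing the minimizers of $\sdp$ within
\[
O\Bigl(\sum_{p\le r}\binom mp\,(np\,c_p(m-p))^5\,\mathsf{Bez}(m,n,p)^2\Bigr)
\]
arithmetic operations. Here $c_p=(m-p)(m+p+1)/2$, and
\[
\mathsf{Bez}(m,n,p)=\sum_j\binom{c_p}{n-j}\binom{n-1}{j+c_p-1-p(m-p)}\binom{p(m-p)}{j}
\]
is a multilinear B\'ezout number. For low rank, our bound improves on this even for generic data. Suppose that $\binom{m-r+1}{2}\le n\le c_r$, which is the range where a generic minimizer can have rank $r$. The term $j=0$ gives
\[
\mathsf{Bez}(m,n,r)\ge\binom{c_r-1}{r(m-r)}\ge\Bigl(\frac m{2r}\Bigr)^{r(m-r)},
\qquad\text{while}\qquad \log B\le r\sqrt n\le rm .
\]
Thus $B^{O(1)}=\mathsf{Bez}(m,n,r)^{o(1)}$ when $r=o(m)$.

For the convex case $r=m$, Porkolab and Khachiyan \cite{PK} decide feasibility in polynomial time when $m$ or $n$ is fixed. Henrion, Naldi and Safey El Din treat generic linear matrix inequalities in \cite{HNS1}, and arbitrary spectrahedra with a generic objective in \cite{HNS2}. The latter method perturbs $A_0$, which can make a low-rank locus disappear. Kolmogorov, Naldi and Zapata \cite{KNZ} certify feasibility of degenerate convex programs from an approximate solution. Low-rank matrices in generic spaces, and in generic spaces with planted solutions, are studied in \cite{FSS,JLV}.

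For arbitrary instances of $\sdp$, the general algorithms of real algebraic geometry \cite{BPR} cost $m^{O(n)}$ in the variables $x$, and $2^{O(mr)}$ after the substitution $A(x)=YY^T$, up to polynomial factors. After the same substitution, the algorithm of Grigoriev and Pasechnik \cite{GP}, which extends that of Barvinok \cite{Barvinok}, decides feasibility at cost $(mr)^{O(k)}$. None of these bounds is subexponential when $m=n$ and $r$ is fixed. Ours is then $2^{O(\sqrt n)}$.

We borrow several ideas. Infinitesimal deformations are standard \cite{BPR}. Kernel variables are used in \cite{KS,Naldi}, the factorization $YY^T$ in \cite{BM}, and the smallness of critical systems with few quadrics in \cite{Barvinok,GP}. The scale $\sqrt n$ for an $n$-dimensional space of quadrics is familiar from the theory of Hilbert functions and from the conjectures in \cite{EGH}. Our polynomial systems are solved by the algorithm of \cite{GLS}, with degree estimates as in \cite{Schost} and the height bound of \cite{MS}. The lower bound rests on \cite{NRS,vBR}.

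\subsection{Outline of main results}

Sections \ref{sec:prelim} and \ref{sec:reduction} contain the geometry. The main new construction is the staircase chart of Section \ref{sec:charts}. It recovers a feasible matrix of rank $p\le\sqrt n$ from $O(p\sqrt n)$ parameters by solving one linear system, however singular the feasible set is at that matrix (Proposition \ref{prop:reach}). Theorem \ref{thm:reduction} and Corollary \ref{cor:targets} then reduce $\sdp$ to finding the critical points of a few rational functions, without constraints.

Section \ref{sec:algo} gives the algorithm and proves it correct. In Section \ref{sec:complexity} we count the critical points by a mixed volume (Proposition \ref{prop:degree}), derive the bit complexity, and prove the lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notation}

We write $\Sym_m$ for the symmetric matrices of size $m$, with the trace inner product and its norm. Let $L$ be the span of $A_1,\ldots,A_n$. Linear algebra gives rational affine functions $\ell,\beta_1,\ldots,\beta_k$ on $\Sym_m$ such that $\ell(A(x))=c^Tx$ and the $\beta_i$ define $A_0+L$. We identify $x$ with $A(x)$, so the feasible set is the closed set
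\[
\Feas=\{X\in\Sym_m : X\succeq0,\ \rank X\le r,\ \beta_1(X)=\cdots=\beta_k(X)=0\}.
\]

Let $\Ra=\RR\langle\eta\rangle$ and $\Rb=\Ra\langle\eps\rangle$ be the real closed fields of algebraic Puiseux series in the infinitesimals $0<\eps\ll\eta\ll1$, and let $\KK=\QQ(\eta,\eps)$. The map $\lim_\eps$ sends the elements of $\Rb$ that are bounded over $\Ra$ to $\Ra$. The symbol $O(\eps)$ means $\eps$ times such an element. The map $\lim_\eta$ sends $\Ra$ to $\RR\cup\{\pm\infty\}$. We write $\Feas(\Ra)$ for the extension of $\Feas$ to $\Ra$, and similarly for other sets.

We use three standard facts \cite[Chapters 2 and 3]{BPR}. First-order statements transfer between real closed fields. A continuous semialgebraic function attains its minimum on a non-empty closed and bounded semialgebraic set. The limit of a bounded point of the extension of a closed semialgebraic set belongs to that set.

The regularized objective is
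\[
\ell_\eta(X)=\ell(X)+\eta\,(\tr X)^2 .
\]
Since $\|X\|\le\tr X$ for $X\succeq0$, there is $\gamma_0\in\Ra$ with
\begin{equation}\label{eq:coercive}
\ell_\eta(X)\ge\tfrac\eta2\|X\|^2-\gamma_0\qquad\text{for all }X\succeq0 .
\end{equation}

\subsection{Representation via charts}\label{sec:charts}

A \emph{chart} with parameters $\theta=(\theta_1,\ldots,\theta_e)$ consists of a polynomial $\chi\in\QQ[\eps,\theta]$, an open semialgebraic set $\Omega\subset\Rb^e$ on which $\chi\ne0$, and a symmetric matrix $X(\theta)$ and a scalar $\phi(\theta)$ over $\QQ[\eps,\theta,1/\chi]$. We require that
\[
X(\theta)\succeq0,\qquad \rank X(\theta)\le r,\qquad \phi(\theta)\ge0\qquad(\theta\in\Omega),
\]
and that every set $\{\theta\in\Omega:\phi(\theta)\le\gamma\}$ is closed in $\Rb^e$. The equations $\beta_i=0$ are not imposed.

The chart \emph{reaches} $X^*\in\Feas(\Ra)$ if there is $\theta^*\in\Omega\cap\Ra^e$ such that $X(\theta^*)=X^*+O(\eps)$ and $\phi(\theta^*)$ is bounded over $\Ra$.

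We use three kinds of charts. The last two depend on an order $p$, $1\le p\le r$, and on an invertible integer matrix $U=[U_1\ U_2]$ of size $m$, where $U_1$ has $p$ columns. For $S\in\Sym_m$ write
\[
U^TSU=\begin{bmatrix}N(S)&Q(S)\\ Q(S)^T&R(S)\end{bmatrix},\qquad N(S)\in\Sym_p .
\]
We abbreviate $N(A(x))$ to $N(x)$, and likewise for $Q$ and $R$. The columns of $Q$ are $Q_1,\ldots,Q_{m-p}$.

\paragraph{The Gram chart.} The parameter is an $m\times r$ matrix $Y$. We take $X=YY^T$, $\chi=1$, $\phi=0$ and $\Omega=\Rb^{mr}$.

\paragraph{The Schur chart of order $p$.} The parameter is $x$. Let $W$ be the solution of the linear system
\begin{equation}\label{eq:schur}
(N(x)+\eps I)\,W=I
\end{equation}
in $p^2$ unknowns, and let $\chi$ be the determinant of this system. We take
\[
\Omega=\{x:N(x)+\eps I\succ0\},\qquad \phi=\tr W,\qquad X=A(x)U_1WU_1^TA(x).
\]
A bound on $\phi$ keeps the eigenvalues of $N(x)+\eps I$ away from zero, so the sublevel sets of $\phi$ are closed.

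\paragraph{The staircase chart of order $p\le\sqrt n$.} Put
\[
\Gamma_p=\{(i,j):1\le i\le j\le m-p,\ ij\le2n\},\qquad s=\min\{m-p,\lfloor\sqrt{2n}\rfloor\}.
\]
Every $(i,j)\in\Gamma_p$ has $i\le s$. Let $\pi(x)=[N(x)\ Q_1(x)\ \cdots\ Q_s(x)]$. The parameter $\theta$ consists of a $p\times p$ matrix $G$, a $p\times(p+s)$ matrix $H$, and vectors $y_1,\ldots,y_s$ of length $p$. Hence
\[
e=2p(p+s)=O(p\sqrt n).
\]
Consider the function
\begin{align*}
\Psi_\theta(x)={}&\tr\bigl(Q(x)^TGG^TQ(x)-R(x)\bigr)+\eps\|x\|^2\\
&+\frac1\eps\Bigl(\|\pi(x)-H\|^2+\sum_{(i,j)\in\Gamma_p}\bigl(R_{ij}(x)-y_i^TQ_j(x)\bigr)^2\Bigr).
\end{align*}
For every $\theta\in\Rb^e$ it is a strictly convex quadratic function of $x$. Let $x(\theta)$ be its minimizer. We take
\[
\Omega=\Rb^e,\qquad\phi=0,\qquad X(\theta)=A(x(\theta))\,U_1GG^TU_1^T\,A(x(\theta)).
\]
To expose its sparsity, we write the equation $\nabla\Psi_\theta=0$ as a square linear system in $x$ and auxiliary unknowns $z_j,z_j',\lambda_{ij}$:
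\begin{subequations}\label{eq:stair}
\begin{align}
z_j&=Q_j(x),\\
\lambda_{ij}&=R_{ij}(x)-y_i^Tz_j,\\
z_j'&=\sum_{i:\,(i,j)\in\Gamma_p}\lambda_{ij}\,y_i,\label{eq:stairc}\\
0&=\partial_l\Bigl(\eps\tr(Q^TGG^TQ-R)+\eps^2\|x\|^2+\|\pi-H\|^2\Bigr)
+2\sum_{\Gamma_p}\lambda_{ij}\,\partial_lR_{ij}-2\sum_j z_j'^T\partial_lQ_j.\label{eq:staird}
\end{align}
\end{subequations}
Here $j\le\min\{m-p,2n\}$, $(i,j)\in\Gamma_p$, $l\le n$ and $\partial_l=\partial/\partial x_l$. Let $\chi$ be the determinant of this system. It has no zero in $\Rb^e$, because the system always has exactly one solution.

\medskip
Let $X^*\in\Feas(\Ra)$ have rank $p\ge1$. Let $\mathcal T$ be the space of symmetric matrices whose quadratic form vanishes on $\ker X^*$. With $\Gamma_p$ defined by the same formula for every $p$, we call $U$ \emph{adapted} to $X^*$ if $U$ and $N(X^*)$ are invertible and the linear map
\begin{equation}\label{eq:adapted}
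S\longmapsto\bigl(N(S),\ Q(S),\ (R_{ij}(S))_{(i,j)\in\Gamma_p}\bigr)
\end{equation}
is injective on $L+\mathcal T$.

\begin{lemma}\label{lem:adapted}
The matrices $U$ that are not adapted to $X^*$ are zeros of a non-zero polynomial over $\Ra$ of degree at most $5m^2$.
\end{lemma}

\begin{proof}
We first find one adapted matrix over $\Ra$. Let $V$ be the space of restrictions to $\ker X^*$ of the quadratic forms in $L$, so that $\dim V\le n$. In characteristic zero, the initial ideal of a homogeneous ideal in generic coordinates $t_1,t_2,\ldots$ is strongly stable: it is preserved when a variable in a monomial is replaced by one of smaller index (Galligo's theorem, \cite[Section 15.9]{Eisenbud}).

Apply this to the ideal generated by $V$. If $t_it_j$, with $i\le j$, is the leading monomial of an element of $V$, then so is every $t_{i'}t_{j'}$ with $i'\le i$ and $i'\le j'\le j$. There are $ij-\binom i2\ge ij/2$ such monomials, so $ij\le2n$. Thus, in a suitable basis of $\ker X^*$, each non-zero element of $V$ has a non-zero coefficient indexed by $\Gamma_p$.

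Let $U_2$ be that basis and let $U_1$ be a basis of the range of $X^*$. Then $U$ and $N(X^*)$ are invertible. If $S\in L+\mathcal T$ is in the kernel of \eqref{eq:adapted}, then $R(S)$ represents an element of $V$ that vanishes on $\Gamma_p$. So $R(S)=0$, and $S=0$.

Fix a basis of $L+\mathcal T$. The matrix of \eqref{eq:adapted} has entries quadratic in $U$, and we have shown that one of its minors of size $\dim(L+\mathcal T)$ is a non-zero polynomial. Multiply this minor by $\det U\cdot\det N(X^*)$. The degree of the product is at most $m(m+1)+3m\le5m^2$.
\end{proof}

\begin{proposition}\label{prop:reach}
Let $X^*=A(x^*)\in\Feas(\Ra)$ have rank $p\ge1$. The Gram chart reaches $X^*$. If $U$ is adapted to $X^*$, so does the Schur chart of order $p$, and so does the staircase chart of order $p$ when $p\le\sqrt n$.
\end{proposition}

\begin{proof}
For the Gram chart, factor $X^*=YY^T$ over $\Ra$.

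Let $U$ be adapted. Put $W^*=N(x^*)^{-1}\succ0$ and $Y=W^*Q(x^*)$. Since $X^*$ and $N(x^*)$ have the same rank,
\begin{equation}\label{eq:nystrom}
R(x^*)=Y^TQ(x^*),\qquad X^*=X^*U_1W^*U_1^TX^*,
\end{equation}
and the columns of $U_2-U_1Y$ form a basis of $\ker X^*$. The claim for the Schur chart follows with $\theta^*=x^*$.

For the staircase chart, choose $\theta^*$ so that $GG^T=W^*$, $H=\pi(x^*)$, and $y_i$ is the $i$th column of $Y$. Write $x=x^*+\xi$, and let $\dot N,\dot Q,\dot R$ be the blocks of $\dot A=\sum\xi_lA_l$. By \eqref{eq:nystrom},
\[
\Psi_{\theta^*}(x^*+\xi)=\alpha(\xi)-\tr\Sigma(\xi)+\eps^{-1}\|J\xi\|^2+\eps\|x^*+\xi\|^2 ,
\]
where
\[
\alpha(\xi)=\tr(\dot Q^TW^*\dot Q),\qquad \Sigma(\xi)=\dot R-Y^T\dot Q-\dot Q^TY,
\]
and the linear map $J$ lists $\dot N$, the columns $\dot Q_1,\ldots,\dot Q_s$, and the numbers $\dot R_{ij}-y_i^T\dot Q_j$ for $(i,j)\in\Gamma_p$.

We claim that $J\xi=0$ implies $\Sigma(\xi)=0$. Define $S$ by $N(S)=0$, $Q(S)=0$ and $R(S)=\Sigma(\xi)$. As $\dot N=0$, the forms $S$ and $\dot A$ both have the matrix $\Sigma(\xi)$ in the basis $U_2-U_1Y$ of $\ker X^*$. Hence $S\in L+\mathcal T$. For $(i,j)\in\Gamma_p$ we have $\dot Q_i=0$, so $\Sigma_{ij}=\dot R_{ij}-y_i^T\dot Q_j=0$. Since $U$ is adapted, $S=0$. This proves the claim.

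If in addition $\alpha(\xi)=0$, then $\dot Q=0$, hence $\dot R=\Sigma(\xi)=0$, and so $\xi=0$. These two facts give positive $\gamma_1,\gamma_2\in\Ra$ such that, for all $\xi$,
\[
|\tr\Sigma(\xi)|\le\gamma_1\|J\xi\|\le\frac{\|J\xi\|^2}{2\eps}+\frac{\eps\gamma_1^2}2,
\qquad
\alpha(\xi)+\|J\xi\|^2\ge\gamma_2\|\xi\|^2 .
\]
Now take $\xi=x(\theta^*)-x^*$. From $\Psi_{\theta^*}(x^*+\xi)\le\Psi_{\theta^*}(x^*)=\eps\|x^*\|^2$ we get
\[
\gamma_2\|\xi\|^2\le\eps\bigl(\|x^*\|^2+\gamma_1^2/2\bigr).
\]
So $\lim_\eps\xi=0$. The entries of $\xi$ are rational functions of $\eps$ over $\Ra$, and therefore $\xi=O(\eps)$. By \eqref{eq:nystrom}, $X(\theta^*)=X^*+O(\eps)$.
\end{proof}

\begin{example}
Let $A(x)=\begin{bmatrix}1&x^T\\x&0\end{bmatrix}$, of size $n+1$, and let $r=2$. The complex rank locus is all of $\CC^n$, so it cannot be covered with $O(\sqrt n)$ parameters. The feasible set is $\{0\}$. Thus positivity is essential in Proposition \ref{prop:reach}. It enters through the form $\alpha$, which controls the columns $\dot Q_j$ with $j>s$.
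\end{example}

\subsection{Critical points}\label{sec:critical}

To a chart and a vector $a\in\ZZ^e$ we attach the rational function
\begin{equation}\label{eq:F}
F(\theta)=\ell_\eta(X(\theta))+\frac1\eps\sum_{i=1}^k\beta_i(X(\theta))^2+\eps\,\phi(\theta)+\eps\|\theta-a\|^2 .
\end{equation}
Its \emph{critical points} are the solutions of $\nabla F=0$, $\chi\neq0$ over $\Rb[\sqrt{-1}]$.

In a Schur or staircase chart, write \eqref{eq:schur} or \eqref{eq:stair} as $K(\theta)w=b(\theta)$. The entries of $K$ and $b$ have degree at most $2$ in $\theta$. We have $\eps F=\Phi(\theta,K^{-1}b)$ for a polynomial $\Phi(\theta,w)$ of degree at most $8$. The critical points are the projections of the solutions with $\chi\ne0$ of the Lagrange system
\begin{equation}\label{eq:lag}
Kw=b,\qquad K^Tw'=\nabla_w\Phi,\qquad \nabla_\theta\bigl(\Phi-w'^T(Kw-b)\bigr)=0 .
\end{equation}
In the Gram chart we use instead
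\begin{equation}\label{eq:gram}
\begin{gathered}
v_0=\tr YY^T,\qquad v_i=\beta_i(YY^T)\quad(1\le i\le k),\\
\Bigl(\eps\nabla\ell+2\eps\eta v_0I+2\sum_{i=1}^k v_i\nabla\beta_i\Bigr)Y+\eps^2(Y-a)=0 .
\end{gathered}
\end{equation}
In both cases we obtain a square system $f=(f_1,\ldots,f_d)$ in $d=m^{O(1)}$ unknowns $(\theta,v)$, of degree at most $2$ in $u=(\eta,\eps)$. Where $\eps\chi\ne0$, its first $d-e$ equations determine $v$ as a regular function of $\theta$, and the last $e$ then say that $\partial F/\partial\theta_i=0$ for $i=1,\ldots,e$.

We also need equations in $\theta$ alone. Put
\begin{equation}\label{eq:hg}
h_i=\eps\chi^9\,\partial F/\partial\theta_i,\qquad g=\eps\chi\det(\partial h_i/\partial\theta_j).
\end{equation}
By Cramer's rule these are polynomials in $(u,\theta,a)$ of degree $m^{O(1)}$. Note that $e\le2m^2$ in every chart.

\begin{lemma}\label{lem:morse}
For each chart there is a non-zero polynomial in $a$, of degree $2^{O(m^3)}$, outside whose zero set $g$ vanishes at no critical point of $F$. For such $a$, the critical points are finitely many.
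\end{lemma}

\begin{proof}
Regard $u$ as a complex variable. We have $\nabla F=2\eps(\Xi(u,\theta)-a)$, with $\Xi$ independent of $a$. So $h=g=0$ at a point with $\eps\chi\neq0$ exactly when $(u,\theta)$ is a critical point of the map $(u,\theta)\mapsto(u,\Xi(u,\theta))$ with value $(u,a)$. By Sard's theorem, the critical values are not Zariski dense.

They form a linear projection of the set defined by $h=g=0$ and $z\eps\chi=1$. These are $e+2$ equations of degree $m^{O(1)}$. By the B\'ezout inequality \cite{Heintz}, the critical values lie in a hypersurface of degree $m^{O(e)}$. Expand its equation in the monomials of $u$ and take a non-zero coefficient. This polynomial in $a$ has the required property, because $\eta$ and $\eps$ are algebraically independent over $\CC$.
\end{proof}

\section{From semialgebraic to unconstrained optimization}\label{sec:reduction}

The next theorem relates $F$ to the original problem. It needs no regularity of $\Feas$.

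\begin{theorem}\label{thm:reduction}
Let $\Nb\subset\Sym_m(\RR)$ be closed and semialgebraic. Suppose that all minimizers of $\ell_\eta$ on $(\Feas\cap\Nb)(\Ra)$ are interior to $\Nb(\Ra)$, and that a chart reaches one of them. Then, for any $a$, the function $F$ has a critical point $\hat\theta\in\Omega$ such that $X(\hat\theta)$ is bounded over $\Ra$ and $\lim_\eps X(\hat\theta)$ is one of these minimizers.
\end{theorem}

\begin{proof}
Let the chart reach the minimizer $X^*$ at $\theta^*$. Then $X(\theta^*)\in\Nb(\Rb)$. Also $\beta_i(X(\theta^*))=O(\eps)$, so $F(\theta^*)=\ell_\eta(X^*)+O(\eps)$. Consider the non-empty set
\[
\{\theta\in\Omega:X(\theta)\in\Nb(\Rb),\ F(\theta)\le F(\theta^*)\}.
\]
By \eqref{eq:coercive}, both $\|\theta\|$ and $\phi(\theta)$ are bounded on it by an element of $\Rb$. Hence the set is closed and bounded, and $F$ attains its minimum on it at some $\hat\theta$.

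Put $\hat X=X(\hat\theta)$. By \eqref{eq:coercive} again, $\hat X$ is bounded over $\Ra$ and $\sum\beta_i(\hat X)^2=O(\eps)$. Therefore $X'=\lim_\eps\hat X$ lies in $(\Feas\cap\Nb)(\Ra)$. Taking limits in $\ell_\eta(\hat X)\le F(\theta^*)$ gives $\ell_\eta(X')\le\ell_\eta(X^*)$. So $X'$ is a minimizer, and it is interior to $\Nb(\Ra)$. It follows that $\hat X$ is interior to $\Nb(\Rb)$. Thus $\hat\theta$ is a local minimizer of $F$ on the open set $\Omega$, and $\nabla F(\hat\theta)=0$.
\end{proof}

Given a family of charts, each with a vector $a$, form the matrices $\lim_\eps X(\theta)$, where $\theta\in\Rb^e$ is a critical point and $X(\theta)$ is bounded over $\Ra$. Add the zero matrix, and then discard all matrices outside $\Feas(\Ra)$. We call the resulting set $\Cand$ the \emph{candidate set}.

\begin{corollary}\label{cor:targets}
There is a set of at most $3^{mr}$ non-zero points of $\Feas(\Ra)$, called targets and depending only on the input, with the following property. If every target is reached by a chart of the family, then:
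\begin{enumerate}
\item $\Feas$ is empty if and only if $\Cand$ is empty;
\item if $\Feas\ne\emptyset$, then $\ell^*=\min_{X\in\Cand}\lim_\eta\ell(X)$;
\item the points $\lim_\eta X$, for $X\in\Cand$ bounded over $\RR$ with $\lim_\eta\ell(X)=\ell^*$, are minimizers of $\sdp$, and each connected component of the set of minimizers contains one of them.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\Feas$ is empty, so is $\Cand$. Assume $\Feas\ne\emptyset$. We exhibit sets $\Nb$ for which $\ell_\eta$ has minimizers on $(\Feas\cap\Nb)(\Ra)$, all interior to $\Nb(\Ra)$. For each such set we fix one minimizer, and we declare it a target unless it is zero. Then $\Cand$ contains a minimizer for each $\Nb$, by Theorem \ref{thm:reduction} or because $0\in\Cand$.

First take $\Nb=\Sym_m$. Minimizers exist by \eqref{eq:coercive}. Any minimizer $X$ satisfies $\ell(X)\le\ell(X_0)+\eta(\tr X_0)^2$ for all $X_0\in\Feas$, so $\lim_\eta\ell(X)\le\ell^*$. By transfer, $\ell\ge\ell^*$ on $\Feas(\Ra)$. This proves (1) and (2).

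The points in (3) are minimizers because $\Feas$ is closed. Let $C$ be a connected component of the set of minimizers. It is closed, so the trace attains its minimum $\sigma$ on $C$, on a compact subset $C_0$. Let $\Nb$ be a compact semialgebraic neighborhood of $C_0$ that misses the other components. If $X$ minimizes $\ell_\eta$ on $(\Feas\cap\Nb)(\Ra)$, then
\[
\ell^*+\eta(\tr X)^2\le\ell_\eta(X)\le\ell^*+\eta\sigma^2 .
\]
So $\lim_\eta X$ is a minimizer of $\sdp$ that lies in $\Nb$ and has trace at most $\sigma$. Hence it lies in $C_0$. In particular $X$ is interior to $\Nb(\Ra)$, and (3) follows.

Finally, the set of minimizers is the image under $Y\mapsto YY^T$ of a subset of $\RR^{mr}$ defined by equations of degree at most $2$. By Milnor's bound \cite{Milnor}, it has at most $2\cdot3^{mr-1}$ components. This bounds the number of targets.
\end{proof}

\section{The algorithm}\label{sec:algo}

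\subsection{Description}

The algorithm uses three subroutines. The implementation of the last two is given in Section \ref{sec:bits}.

\smallskip\noindent
\textsf{Charts}. If $k<\min\{n,r\sqrt n\}$, it returns the Gram chart. Otherwise it returns one chart for each order $p=1,\ldots,r$: the staircase chart if $p\le\sqrt n$, and the Schur chart if $p>\sqrt n$.

\smallskip\noindent
\textsf{Critical}. Given a chart and $a$, it returns a rational parametrization over $\KK$ of the finite set
\[
Z=\{\theta:h_1=\cdots=h_e=0,\ g\ne0\}.
\]
Its probability of failure is at most $1/(10m)$.

\smallskip\noindent
\textsf{Limits}. Given these parametrizations, it forms the candidate set from the points of the sets $Z\cap\Rb^e$, and returns the answers described in Corollary \ref{cor:targets}.

\smallskip
Below, random integers are independent and uniform in $[1,2^{\kappa m^3}]$, where $\kappa$ is a large absolute constant.

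\begin{center}
\begin{minipage}{0.85\textwidth}
\hrule\smallskip
\textbf{Algorithm} \textsc{RankSDP}$(A,c,r)$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Draw a random integer matrix $U$. Stop with failure if it is singular.
\item For each chart in $\textsf{Charts}(A,r,U)$, draw a random integer vector $a$ and call \textsf{Critical}.
\item Apply \textsf{Limits} to the results and return its output.
\end{enumerate}
\hrule
\end{minipage}
\end{center}

\subsection{Correctness}

\begin{theorem}\label{thm:correct}
For every input $(A,c,r)$, the following holds with probability at least $2/3$. The algorithm \textsc{RankSDP} decides whether $\sdp$ is feasible. If it is, the algorithm returns $\ell^*\in\RR\cup\{-\infty\}$ and a finite set of minimizers that meets every connected component of the set of minimizers.
\end{theorem}

\begin{proof}
The targets of Corollary \ref{cor:targets} are fixed before $U$ is drawn. By Lemma \ref{lem:adapted} and the Schwartz--Zippel lemma, $U$ is invertible and adapted to all of them with probability at least $9/10$. In that case every target is reached, by Proposition \ref{prop:reach}.

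There are at most $m$ charts. By Lemma \ref{lem:morse}, with probability at least $9/10$ the set $Z$ of each chart is its full set of critical points. All calls to \textsf{Critical} succeed with probability at least $9/10$. When these three events occur, Corollary \ref{cor:targets} applies.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

\subsection{Degree bounds for the output representation}

For a set $S$ of unknowns, let $\Delta_S$ be the simplex spanned by $0$ and the corresponding unit vectors. Let $P_i$ be the convex hull of $\Delta_\theta$ and of the exponents of all monomials in $(\theta,v)$ that divide a monomial of $f_i$. We write mixed volumes as products, normalized so that the standard simplex has mixed volume $1$.

Translating the unknowns keeps the Newton polytope of $f_i$ inside $P_i$. So Bernstein's theorem \cite{Bernstein} bounds the number of isolated solutions of $f$ by $P_1\cdots P_d$, including those with a zero coordinate. The same holds if some $f_i$ are replaced by affine functions of $\theta$.

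\begin{proposition}\label{prop:degree}
For every chart returned by \textup{\textsf{Charts}}, we have $P_1\cdots P_d\le B^{O(1)}$.
\end{proposition}

The proof uses a general estimate for \eqref{eq:lag}. A \emph{line} of $K$ is a row or a column.

\begin{lemma}\label{lem:mixed}
Let $S_0,S_1,\ldots$ be subsets of $\{\theta_1,\ldots,\theta_e\}$. Give some lines of $K$ a label $t$, and let $M_t$ be the number of lines with label $t$. Assign the set $S_t$ to these lines and the empty set to unlabelled lines. Suppose that each entry of $K$ involves only parameters assigned to its row or to its column. Then the system \eqref{eq:lag} satisfies
\[
P_1\cdots P_d\le128^e\,\omega^2,\qquad\text{where}\quad\omega=\prod_t\binom{M_t+|S_t|}{|S_t|}.
\]
\end{lemma}

\begin{proof}
Let $M$ be the size of $K$. For polytopes $D_0,\ldots,D_M\subset\RR^b$, let $\Cay(D_0,\ldots,D_M)\subset\RR^{b+M}$ be the convex hull of $D_0\times\{0\}$ and the sets $D_j\times\{\mathbf e_j\}$. If $\Pi$ is a product of $b-i$ polytopes in $\RR^b$, then
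\begin{equation}\label{eq:cayley}
\Cay(D_0,\ldots,D_M)^{M+i}\,\Pi=\sum_{\alpha_0+\cdots+\alpha_M=i}D_0^{\alpha_0}\cdots D_M^{\alpha_M}\,\Pi ,
\end{equation}
where the sum is empty for $i<0$. Indeed, the fibre of the Cayley polytope over the point of the standard $M$-simplex with barycentric coordinates $\lambda$ is $\sum\lambda_jD_j$. Add a positive combination of the factors of $\Pi$, integrate the volume of the fibre using $\int\lambda^\alpha=\alpha!/(M+|\alpha|)!$, and compare coefficients.

Let $E_i=8\Delta_S$, where $S$ is the set assigned to row $i$. Define $D_j$ in the same way for column $j$, and put $D_0=8\Delta_\theta$. Set
\[
\mathcal C=\Cay(D_0,D_1,\ldots,D_M),\qquad \mathcal C'=\Cay(8\mathcal C,E_1,\ldots,E_M).
\]
These lie in the exponent spaces of $(\theta,w)$ and of $(\theta,w,w')$. The polytope $8\mathcal C$ contains the exponents of all monomials in $(\theta,w)$ of degree at most $8$. Hence the polytopes of the three groups of equations in \eqref{eq:lag} lie in $E_i+\mathcal C$, in $D_j+\mathcal C'$ and in $2\mathcal C'$, respectively. By monotonicity,
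\[
P_1\cdots P_d\le\prod_{i=1}^M(E_i+\mathcal C)\prod_{j=1}^M(D_j+\mathcal C')\cdot(2\mathcal C')^e .
\]

Expand the right side by choosing a set $I$ of factors $E_i$ and a set $J$ of factors $D_j$. Remove $\mathcal C'$ by \eqref{eq:cayley}, which introduces a multiset $I'$ of rows and at most $e$ factors $8\mathcal C$. Then remove $\mathcal C$ by \eqref{eq:cayley}, which introduces a multiset $J'$ of columns and a power of $D_0$. Each quadruple $(I,J,I',J')$ gives at most one term. That term is at most $2^e8^e$ times a mixed volume of $e$ polytopes contained in $8\Delta_\theta$, so it is at most $128^e$.

A term vanishes if it uses an unlabelled line. It also vanishes if it uses more than $|S_t|$ lines of label $t$, counted with multiplicity, because their polytopes lie in a space of dimension $|S_t|$. There are $\omega$ multisets of lines that obey these restrictions. So the non-zero terms allow at most $\omega$ choices of $(I,J')$ and at most $\omega$ choices of $(I',J)$.
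\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:degree}]
We use the inequality
\begin{equation}\label{eq:binom}
\log\binom{M+\sigma}{\sigma}\le\sigma\bigl(1+\log(1+M/\sigma)\bigr),
\end{equation}
whose right side increases with $M$ and with $\sigma$.

\emph{Staircase chart.} Give the label $0$ to the $n$ rows \eqref{eq:staird}, and let $S_0$ consist of the entries of $G$. For $t\ge1$ and $2^{t-1}\le j<2^t$, give the label $t$ to the $p$ columns of the unknown $z_j$ and to the $p$ rows \eqref{eq:stairc} of index $j$. Let $S_t$ consist of the entries of the $y_i$ with $i\le\min\{2^t,4n/2^t\}$. The hypothesis of Lemma \ref{lem:mixed} holds, since $(i,j)\in\Gamma_p$ implies $i\le\min\{j,2n/j\}$, and since $H$ occurs only in $b$.

The label $0$ contributes at most $p^2(1+\log(1+n/p^2))\le2p\sqrt n$ to $\log\omega$, because $\log(1+\xi^2)\le\xi$ for $\xi\ge0$ and $p\le\sqrt n$. For $t\ge1$, put $\xi_t=2^t/(2\sqrt n)$. Then
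\[
M_t\le2p\sqrt n\,\xi_t,\qquad |S_t|\le2p\sqrt n\,\min\{\xi_t,1/\xi_t\}.
\]
By \eqref{eq:binom}, these labels contribute at most
\[
2p\sqrt n\,\Bigl(\sum_{\xi_t\le1}2\xi_t+\sum_{\xi_t>1}\frac{1+\log(1+\xi_t^2)}{\xi_t}\Bigr).
\]
Both sums are bounded by absolute constants, since $\xi_{t+1}=2\xi_t$. As $e=O(p\sqrt n)$, the mixed volume is at most $2^{O(p\sqrt n)}$. For $p\le\sqrt n$ this is $(1+p/\sqrt n)^{O(n)}$.

\emph{Schur chart.} Here $e=n$. Give all $p^2$ rows one label, with all parameters assigned to it. Then $\log\omega\le n(1+\log(1+p^2/n))$. For $p>\sqrt n$, the mixed volume is again at most $(1+p/\sqrt n)^{O(n)}$.

These two kinds of charts are used only if $\nu=n$ or $\nu=k\ge r\sqrt n$. In the first case $B=(1+r/\sqrt n)^n$. In the second, $\log B\ge r\sqrt n\log2$, while $n\log(1+r/\sqrt n)\le r\sqrt n$. The required bound follows in both cases.

\emph{Gram chart.} Let $\Delta$ be the standard simplex in all unknowns of \eqref{eq:gram}. The first $k+1$ polytopes lie in $2\Delta$, and the other $mr$ lie in $\Delta+\Delta_v$. Since $\Delta_v$ has dimension $k+1$, the mixed volume is at most
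\[
2^{k+1}\sum_{j\le k+1}\binom{mr}{j}\le2^{k+1}\binom{mr+k+1}{k+1}.
\]
This chart is used when $\nu=k<n$ and $k<r\sqrt n$. The first inequality gives $m<2\sqrt n$, and the second gives $B\ge2^k$. By \eqref{eq:binom}, the bound is $B^{O(1)}$.
\end{proof}

From now on, $\mu=B^{O(1)}$ is a positive integer that bounds all these mixed volumes.

\subsection{Bounds on the bit complexity}\label{sec:bits}

We use two published results, in the following special cases.

\smallskip\noindent
\textbf{Geometric resolution} \cite[Theorem 1]{GLS}. Let $h_1,\ldots,h_e,g$ be polynomials in $e$ variables over a field of characteristic zero, given by a straight-line program. Suppose that, for each $i$, the Jacobian of $h_1,\ldots,h_i$ has rank $i$ on $\{h_1=\cdots=h_i=0,\ g\ne0\}$, and that the closure of this set has degree at most $\mu$. Then a rational parametrization of $\{h=0,\ g\ne0\}$ can be computed with a number of field operations and zero tests that is polynomial in $e$, $\mu$, the degrees and the length of the program. The computation chooses some field elements, and it is correct when they avoid a proper algebraic subset.

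\smallskip\noindent
\textbf{Arithmetic Bernstein inequality} \cite[Theorem 1.3]{MS}. Let $f_1,\ldots,f_d$ be integer polynomials in the $d$ unknowns $(\theta,v)$, with Newton polytopes in $P_1,\ldots,P_d$. Form the product of the linear forms $t-\Lambda^T\theta$, in the indeterminates $(t,\Lambda)$, over the isolated solutions in $(\CC^*)^d$, with multiplicities. Its primitive integer multiple $\mathcal R$ satisfies
\[
\log\|\mathcal R\|_1\le(P_1\cdots P_d)\log(e+1)+\sum_{i=1}^d\Bigl(\Delta_\theta\prod_{j\ne i}P_j\Bigr)\log\|f_i\|_1 .
\]
For our systems $\Delta_\theta\subset P_i$, so every mixed volume here is at most $\mu$.

\begin{proposition}\label{prop:solve}
The subroutine \textup{\textsf{Critical}} can be implemented with $(m\tau\mu)^{O(1)}$ bit operations.
\end{proposition}

\begin{proof}
The points of $Z$ lift to isolated solutions of $f$, so $|Z|\le\mu$. A random integer vector $\Lambda$, with entries of $O(\log(m\mu))$ bits, separates them with high probability. We compute
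\[
q=\prod_{\theta\in Z}(t-\Lambda^T\theta),\qquad
q_i=\sum_{\theta\in Z}\theta_i\prod_{\theta'\in Z\setminus\{\theta\}}(t-\Lambda^T\theta'),
\]
and take $q_0=\partial q/\partial t$. If $g$ is the zero polynomial, which a random evaluation detects, then $Z$ is empty and we stop.

\emph{Step 1: a program over $\KK$.} Determinants have division-free programs of polynomial length. Hence the polynomials \eqref{eq:hg} have a straight-line program of length $m^{O(1)}$, with constants of $(m\tau)^{O(1)}$ bits. The rank hypothesis of geometric resolution holds by the definition of $g$.

Cut $\{h_1=\cdots=h_i=0,\ g\ne0\}$ with $e-i$ generic hyperplanes. The resulting points lift to isolated solutions of the system obtained from $f$ by replacing its last $e-i$ equations with affine functions of $\theta$. So the degree hypothesis holds too.

We append to geometric resolution the linear algebra that converts its output into $q,q_1,\ldots,q_e$. We also compute the discriminant of $q$ and $\prod_{\theta\in Z}g(\theta)$, both of which are non-zero. The result is a program over $\KK$ with $T=(m\mu)^{O(1)}$ steps.

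\emph{Step 2: degrees in $u$.} Let $V\subset\CC^{2+e}$ be the closure of $\{(u,\theta):h=0,\ g\ne0\}$. Each component of $V$ is a surface that dominates the $u$-plane. The points cut on $V$ by two generic hyperplanes lift to isolated solutions of a system with polytopes $P_i+2\Delta_u$ and two copies of $\Delta_\theta+\Delta_u$. In each non-zero term of the mixed volume, exactly two factors come from $\Delta_u$. Thus
\[
\deg V\le D:=4\binom{d+2}{2}\mu .
\]

Regard $\Lambda$ as a vector of indeterminates for a moment, and let $\rho(u)$ be the least common denominator of $q$. For generic $\Lambda$, the polynomial $\rho q$ is squarefree and has no non-constant factor in $\CC[u]$. It therefore defines the closure of the image of $V$ under $(u,\theta)\mapsto(u,\Lambda^T\theta)$, and its degree in $u$ is at most $D$. Since $q_i=-\partial q/\partial\Lambda_i$, every coefficient of $q,q_1,\ldots,q_e$ is a quotient of polynomials in $u$ of degree at most $D$.

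\emph{Step 3: evaluation.} Consider the run of the program in which $u$ and its choices $\zeta$ are indeterminates. It takes the same branches as the runs over $\KK$ for a Zariski dense set of choices. So it has at most $T$ steps, and it returns $q,q_1,\ldots,q_e$, which do not depend on $\zeta$.

Write each intermediate result as a fraction of polynomials in $\ZZ[u,\zeta]$, without cancelling. Let $\Pi$ be the product of all non-zero numerators and denominators. At each step, degrees and logarithmic norms grow at most by a constant factor. Hence $\Pi$ has degree $2^{O(T)}$ and coefficients of $2^{O(T)}(m\tau)^{O(1)}$ bits. We never compute $\Pi$.

Choose a random integer point $(u_0,\zeta_0)$ and then a random prime, both with sufficiently many bits, polynomial in $m\tau\mu$. With high probability $\Pi(u_0,\zeta_0)$ is non-zero, by the Schwartz--Zippel lemma. With high probability it stays non-zero modulo the prime, because the number of its prime divisors is at most its bit size. The run modulo this prime then takes the same branches, and returns the residues of $q(u_0,t)$ and $q_i(u_0,t)$.

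The two quantities computed at the end of Step 1 are non-zero at $u_0$. So these specialized polynomials describe distinct zeros of $h(u_0,\cdot)$ with $g\ne0$, which lift to isolated solutions of $f(u_0,\cdot)$. A translation by integers in $[0,\mu]$ moves these solutions into $(\CC^*)^d$. The product of their linear forms is then a rational factor of $\mathcal R$. By the arithmetic Bernstein inequality and the usual bound for factors of integer polynomials, the coefficients of $q(u_0,t)$ and $q_i(u_0,t)$ have $(m\tau\mu)^{O(1)}$ bits. We take the prime large enough to recover them by rational reconstruction.

\emph{Step 4: interpolation.} Repeat Step 3 at $\binom{2D+2}{2}$ independent points $u_0$. With high probability, no non-zero polynomial of degree at most $2D$ vanishes at all of them. By Step 2, each coefficient of $q$ and $q_i$ is then determined by its values, and is found by solving a linear system of polynomial size.

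There are polynomially many random events. Lengthening the random integers by $O(\log(m\mu))$ bits brings the total probability of failure below $1/(10m)$.
\end{proof}

\begin{theorem}\label{thm:complexity}
The algorithm \textsc{RankSDP} can be implemented with
\[
(m\tau)^{O(1)}\Bigl(1+\frac{r\sqrt n}{\nu}\Bigr)^{O(\nu)}
\]
bit operations. It returns at most $B^{O(1)}$ points. Each of them generates a number field of degree at most $B^{O(1)}$, and so does $\ell^*$ when it is finite.
\end{theorem}

\begin{proof}
We stop any run that exceeds the stated bounds, so only successful runs need to be considered. By Propositions \ref{prop:degree} and \ref{prop:solve}, it remains to implement \textsf{Limits}. There are at most $1+r\mu$ candidates, and $r\le B$.

Substitute $\theta_i=q_i/q_0$ in $X(\theta)$. The entries of $X$, affine functions of $X$, and the coefficients of its characteristic polynomial become rational functions $\sigma(\eta,\eps,t)$. They are computed in polynomial time, since they come from determinants in three variables. Each root of $q$ in $\Rb$ is singled out by the signs of the derivatives of $q$. These Thom encodings are also computed in polynomial time \cite[Chapter 10]{BPR}.

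Fix such a root. Whether $\sigma$ is bounded over $\Ra$, the sign of $\lim_\eps\sigma$, and the value of $\lim_\eta\lim_\eps\sigma$ are expressed by first-order formulas over $\RR$. These formulas have polynomial size and a bounded number of variables. Quantifier elimination handles them in polynomial time \cite[Chapters 11 and 14]{BPR}. In this way we test membership in $\Feas(\Ra)$, compute $\ell^*$, and select the output points. For each output point $x$, we also obtain any given rational linear combination of its coordinates as a real algebraic number.

Each $\sigma$ is a root of a non-zero polynomial over $\ZZ[\eta,\eps]$ of degree at most $\mu$. Divide this polynomial by the largest possible power of $\eps$ and set $\eps=0$, and then do the same with $\eta$. This shows that a finite limit $\lim_\eta\lim_\eps\sigma$ has degree at most $\mu$ over $\QQ$. The bound applies to $\ell^*$ and to all linear combinations of the $x_i$. So $[\QQ(x):\QQ]\le\mu$, by the primitive element theorem.

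Among the numbers $\sum_ij^{i-1}x_i$ with $1\le j\le n\mu^2$, one of largest degree generates $\QQ(x)$. Factoring over $\QQ$ and over this field takes polynomial time \cite{LLL,Landau}. It identifies such a generator and expresses each $x_i$ as a polynomial in it.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property. For every $(m,n,r)$ with $1\le r\le m$ and $\nu\ge64$, there is an instance of $\sdp$ whose infimum is attained and has degree at least $B^\gamma$ over $\QQ$. Hence any rational parametrization that contains one of its minimizers has degree at least $B^\gamma$.
\end{theorem}

Let $\delta(n',m',p)$ be the algebraic degree of semidefinite programming. For a generic pencil of size $m'$ in $n'$ variables and a generic $c$, it is the number of complex solutions $(x,S)$ of
\begin{equation}\label{eq:kkt}
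A(x)S=0,\quad \tr(A_iS)=c_i\ \ (1\le i\le n'),\quad \rank A(x)=p,\quad \rank S=m'-p,
\end{equation}
with $S$ symmetric \cite[Theorem 7]{NRS}. We need two facts about it.

\begin{lemma}\label{lem:realize}
Let $1\le p<m'$ and $\delta=\delta(n',m',p)>0$. There is a semidefinite program with rational data, of size $m'$ and with independent $A_1,\ldots,A_{n'}$, that has a minimizer of rank $p$ and an optimal value of degree $\delta$.
\end{lemma}

\begin{proof}
The tuples $(X,S,x,A_1,\ldots,A_{n'})$ with $XS=0$, $\rank X=p$ and $\rank S=m'-p$ form a smooth irreducible variety $\mathcal I$. Map it to the space of data by $A_0=X-\sum x_iA_i$ and $c_i=\tr(A_iS)$. The fibres are given by \eqref{eq:kkt}, so $\QQ(\mathcal I)$ has degree $\delta$ over $\QQ(A,c)$.

Put $v=c^Tx$. Tangent vectors to the matrices of rank $p$ at $X$ vanish as forms on $\ker X$, so $\tr(S\,dX)=0$ on $\mathcal I$. This gives
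\[
dv=x^Tdc-\tr\Bigl(S\bigl(dA_0+\textstyle\sum_i x_i\,dA_i\bigr)\Bigr).
\]
Thus the entries of $x$ and $S$ are, up to constant factors, partial derivatives of the algebraic function $v$. They lie in $\QQ(A,c)(v)$. So $v$ generates $\QQ(\mathcal I)$, and its minimal polynomial has degree $\delta$.

The real points with $X,S\succeq0$ form a non-empty open subset of $\mathcal I(\RR)$, which is Zariski dense because $\mathcal I$ is smooth. So its image contains an open set of real data. By Hilbert's irreducibility theorem, the rational data at which the minimal polynomial of $v$ stays irreducible of degree $\delta$ are dense in the real topology \cite[Chapter 9]{Lang}. Choose such data in that open set, with the $A_i$ independent. The corresponding $x$ is a minimizer, since $c^Tx'-c^Tx=\tr(A(x')S)\ge0$ for all feasible $x'$.
\end{proof}

\begin{lemma}\label{lem:delta}
Let $p,\sigma\ge1$ and $m'>p+\sigma$. Put $k'=\binom{p+1}{2}+p\sigma$ and $n'=\binom{m'+1}{2}-k'$. Then
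\[
\delta(n',m',p)=\delta(k',m',m'-p)\ge\Bigl(\frac{m'}{p+\sigma}\Bigr)^{p\sigma}.
\]
\end{lemma}

\begin{proof}
By \cite[Theorem 1.1 and Section 4]{vBR}, $\delta(n',m',p)=\sum_I\psi_I\psi_{I^c}$. The sum is over the subsets $I\subset\{1,\ldots,m'\}$ with $m'-p$ elements and sum $n'$. The number $\psi_I$ is the sum of the maximal minors of the rows $I$ of the Pascal matrix $\bigl(\binom{i-1}{j-1}\bigr)_{i,j}$. The equality in the lemma follows by taking complements.

All these minors are non-negative \cite{GV}. For $I=\{i_1<i_2<\cdots\}$, the minor on the first $|I|$ columns is the Vandermonde quotient $\prod_{a<b}(i_b-i_a)/(b-a)$, which is at least $1$. Put $\rho=m'-p-\sigma$ and take
\[
I=\{1,\ldots,\sigma\}\cup\{\sigma+p+1,\ldots,m'\}.
\]
Its sum is $\binom{\sigma+\rho+1}{2}+p\rho=n'$. Its Vandermonde quotient is
\[
\prod_{i\le\sigma,\ j\le\rho}\frac{i+j-1+p}{i+j-1}
=\prod_{i\le\sigma,\ j\le\rho,\ l\le p}\frac{i+j+l-1}{i+j+l-2}
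=\prod_{i\le\sigma,\ l\le p}\frac{i+l-1+\rho}{i+l-1}.
\]
Each factor of the last product is at least $m'/(p+\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to find a convex program with an optimal value of large degree, with a minimizer of rank at most $r$, and with dimension at most $n$ and codimension at most $k$. Indeed, place its pencil in the upper left corner of a matrix of size $m$. Make some of the new entries free variables and set the others to zero, so that the dimension becomes $n$. The corner of any feasible matrix is feasible for the small program, and the small minimizer padded with zeros is feasible for $\sdp$. So the optimal value is unchanged. We obtain the small program from Lemmas \ref{lem:realize} and \ref{lem:delta}.

\emph{First case: $r\le16\sqrt n$.} Take
\[
m'=\lfloor\sqrt n\rfloor,\qquad p=\min\{r,\lfloor\sqrt\nu/8\rfloor\},\qquad
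\sigma=\bigl\lfloor\tfrac18\min\{\sqrt n,\nu/p\}\bigr\rfloor .
\]
Then $1\le p\le\sigma\le m'/8$. Moreover $k'\le2p\sigma\le k$ and $n'\le m'^2\le n$. Put $\xi=p\sqrt n/\nu$. We have
\[
p\sigma\ge\frac\nu{16}\min\{1,\xi\},\qquad \frac{m'}{p+\sigma}\ge2\max\{1,\xi\},
\]
and therefore $\log\delta(n',m',p)\ge\frac\nu{32}\log(1+\xi)$. If $p=r$, this equals $\frac1{32}\log B$. Otherwise $p\ge\sqrt\nu/16$, and
\[
1+\frac{r\sqrt n}\nu\le1+\frac{16n}\nu\le1+(64\xi)^2\le(1+\xi)^{128}.
\]
So $\log\delta(n',m',p)\ge2^{-12}\log B$.

\emph{Second case: $r>16\sqrt n$.} Now $n<m^2/256$, so $k\ge\frac12\binom{m+1}2$ and $\nu=n$. Take $m'=\lfloor r/2\rfloor$ and $p=\sigma=\lfloor\sqrt n/2\rfloor$, and use the triple $(k',m',m'-p)$. The dimension is $k'\le2p^2\le n$, the codimension is at most $\binom{m'+1}{2}\le k$, and the rank is at most $r$. Finally,
\[
\log\delta(k',m',m'-p)\ge\frac n{16}\log\frac r{4\sqrt n}\ge\frac1{48}\log B,
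\]
because $(z/4)^3\ge1+z$ for $z\ge16$.
\end{proof}

\section{Final remarks}

Rank-constrained semidefinite programs can be solved exactly with no genericity assumption, in time polynomial in the input size and in the largest degree that their parameters allow. That degree is $(1+r\sqrt n/\nu)^{\Theta(\nu)}$ for $\nu\ge64$.

Three limitations remain. The algorithm is Monte Carlo, and we do not know a deterministic one with the same bound. We have not optimized the exponent of $B$ or implemented the method, and for generic data with $r$ proportional to $m$, the essentially quadratic bound of \cite{Naldi} may be the smaller one. Lastly, Theorem \ref{thm:lower} concerns the size of an exact solution, so it does not exclude faster algorithms that only decide feasibility.

\end{document}
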